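\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Fed}{\mathsf{Fed}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\pr}{\operatorname{pr}}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{A Tight Round--Dimension Trade-off for\\ Outlier-Resistant Shared-State Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An iterative shared-state program sees federated data only through local encodings that are merged in a commutative monoid. We determine, up to a constant factor, how many real coordinates such a program must merge in order to ignore outliers. Given $n>2f$ records in $\RR^d$, of which all but at most $f$ are equal, the task is to return the common value. With $T$ rounds, the least total state dimension is $\Theta(fd/\min\{T,f,d\})$. The lower bound holds for all deterministic programs with piecewise smooth encoders and merges and with arbitrary decoders. The upper bound is a typed program that merges only sums. It follows that a median, even one of approximate rank, needs total dimension $\Omega(n)$ however many rounds are used, and that every $(f,\kappa)$-robust aggregation rule with messages of dimension $O(d)$ needs $\Omega(\sqrt f)$ rounds. Without associativity of the merge, one round and $d+1$ coordinates solve the task.
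\end{abstract}

\section{Introduction}

Many federated algorithms repeat one pattern. Clients encode their records, the encodings are merged, and the server uses the result to choose the next encoder. Mailis et al.~\cite{mailis} give this pattern a typed tensor language. They show that round $t$ of a typed program factors through a commutative monoid with $D_t$ real coordinates, and that $D_t$ can be read from the types.

Their count is an upper bound. They make no minimality claim, and they point out that finite dimension alone cannot exclude the median, since an unrestricted real coordinate can encode anything. Iteration is a second obstacle to lower bounds. A program may recenter, rescale, reweight and discard records in response to what it has seen, as robust estimators usually do. This suggests a question: how much shared state does resistance to outliers cost, and how much of that cost can be traded for rounds?

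This paper answers the question for a weak form of resistance, the \emph{exact fit property}~\cite{rousseeuw}: if all but $f$ records equal $y\in\RR^d$, the output must be $y$. Medians, trimmed means and the geometric median have this property, so lower bounds for it apply to all of them. Let $\Delta^*$ be the least value of $D_1+\dots+D_T$ among programs that have the property, use at most $T$ rounds, and are built from piecewise smooth maps. For every $n>2f$ we prove
\[
\frac19\cdot\frac{fd}{\min\{T,f,d\}}\ \le\ \Delta^*\ \le\ 36\cdot\frac{fd}{\min\{T,f,d\}}.
\]

\textbf{Why the monoid law matters.} The task is easy in the usual models of distributed summaries. The Boyer--Moore summary~\cite{boyer} holds a candidate and a count. Merging adds the counts of equal candidates and cancels those of different candidates, and the majority value survives on every merge tree~\cite{agarwal}. This uses $d+1$ coordinates, so no argument based on a single cut or a fixed merge tree can give our bound. The Boyer--Moore merge is not associative: its state depends on the tree, although its answer does not. The cost found here comes from requiring that the state itself be independent of the tree.

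\textbf{Contributions.} The closest lower bounds we know concern one round of summation with continuous encoders~\cite{wagstaff19,wagstaff22,syed}. We treat adaptive rounds and general merges.
\begin{enumerate}
\item \emph{Local structure of merges.} Once $2r$ suitable records are present, any piecewise smooth commutative monoid aggregation of dimension $D$ reveals no more than a sum, locally on a submanifold of codimension at most $D/r$. The merge need not be continuous or cancellative.
\item \emph{The trade-off.} We prove the lower bound $\Omega(fd/T)$, a lower bound $\Omega(f+d)$ for any number of rounds, and a matching upper bound inside the typed language.
\item \emph{Robust statistics and learning.} The scalar median has total state dimension $\Theta(n)$. An equivariant scalar estimator of total dimension $\Delta$ has breakdown point at most $2\Delta/n$. With messages of dimension $3d$, exact fit takes $\Theta(\sqrt f+f/d)$ rounds.
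\end{enumerate}

\textbf{Scope.} As in~\cite{mailis}, programs are deterministic, encoders do not depend on client identity, and cost is counted in real coordinates. The lower bounds are worst-case statements about real inputs, whose hard instances may involve widely separated scales. They are not bit bounds. Outliers are fixed records, and every client follows the protocol.

\textbf{Paper structure.} Section~\ref{sec:model} defines the model and states three geometric propositions. Section~\ref{sec:tradeoff} gives the trade-off, and Section~\ref{sec:robust} applies it to robust estimation. Section~\ref{sec:discussion} examines the hypotheses. Appendix~\ref{app:related} covers related work, and the remaining appendices contain the proofs.

\section{Regular shared-state programs}\label{sec:model}

This section isolates the features of a typed program that the lower bounds use. Throughout, smooth means $C^\infty$, manifolds are nonempty, and submanifolds are embedded. We write $y^{[N]}$ for $N$ copies of $y$. The propositions are proved in Appendix~\ref{app:foundations}.

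\subsection{Queries, programs and exact fit}

We use a permissive notion of piecewise smoothness.

\begin{definition}[Regular map]
A map $g:\RR^p\to\RR^q$ is regular if, for every manifold $Z$ and every smooth $\iota:Z\to\RR^p$, the map $g\circ\iota$ is smooth on some nonempty open subset of $Z$.
\end{definition}

\begin{proposition}[Regular primitives]\label{prop:regular}
Regular maps are closed under composition and under forming tuples. If $\RR^p$ is a countable union of submanifolds on each of which $g$ is smooth, then $g$ is regular.
\end{proposition}

Thus arithmetic, total division, comparisons, maxima, sorting, all semialgebraic maps, $\exp$, $\sin$ and rounding are regular, as is every finite expression built from them.

\begin{definition}[Query]
A query of dimension $D$ consists of a regular encoder $\phi:\RR^d\to\RR^D$ and a regular commutative monoid operation $\oplus$ on $\RR^D$. Its answer on a tuple of records is $s(z_1,\dots,z_N)=\phi(z_1)\oplus\dots\oplus\phi(z_N)$.
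\end{definition}

For each $N$ the answer is a symmetric regular map. It obeys the \emph{substitution rule}: $s(z)=s(z')$ implies $s(z,z'')=s(z',z'')$ for all tuples $z,z',z''$.

\begin{definition}[Regular program]
A regular program on $n$ records with dimensions $D_1,\dots,D_T$ asks $T$ queries of its input. The $t$-th query has dimension $D_t$ and may depend arbitrarily on the earlier answers. The list of answers is the transcript, and the output is an arbitrary function of it. The total dimension is $\Delta=D_1+\dots+D_T$.
\end{definition}

Consider an iterative typed program of input type $\Fed_1((d))$ with regular primitives and merges. Its round-wise factorization~\cite[Theorem~3]{mailis}, applied to $n$ clients with one record each, is a regular program with the same dimensions. By virtual-global consistency~\cite[Proposition~3]{mailis}, its output is the same for every partition of the records. On single-record clients the definition also covers transient local computation and persistent private state with regular updates. Both are functions of the client's record and of the earlier answers.

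\begin{definition}[Exact fit and hiding]
Let $n>2f$. A program is $f$-exact if it outputs $y$ whenever at least $n-f$ records equal $y$. It hides a set $Y\subseteq\RR^d$ behind $k$ records if there is one transcript such that every tuple in $Y^{n-k}$ can be completed, by $k$ further records, to an input with that transcript.
\end{definition}

A program that hides a set with two elements behind at most $f$ records is not $f$-exact.

\subsection{Foundational geometric propositions}

Inputs with many equal records may lie where a merge is singular, as they do for the maximum. We therefore avoid differentiating the answer there and work with motions that preserve it. Let $H$ be any map from a manifold $\Omega$ to a set. A \emph{null field} for $H$ is a smooth vector field on an open subset of $\Omega$ along whose integral curves $H$ is constant. The first proposition is a consequence of Sussmann's orbit theorem~\cite{sussmann}.

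\begin{proposition}[Null fields]\label{prop:null}
Let $H$ be any map on $\Omega$.
\begin{enumerate}
\item[(a)] Sums, smooth multiples and Lie brackets of null fields are null.
\item[(b)] Let $\gamma$ be a smooth path with $\dot\gamma(t)=\sum_kc_k(t)\xi_k(\gamma(t))$, for finitely many smooth functions $c_k$ and null fields $\xi_k$. Then $H$ is constant along $\gamma$.
\item[(c)] Let $\pi:\widetilde\Omega\to\Omega$ be a submersion, $\sigma$ a smooth local section, and $\xi$ a null field for $H\circ\pi$. Then $p\mapsto d\pi(\xi(\sigma(p)))$ is a null field for $H$.
\end{enumerate}
\end{proposition}

\begin{example}[One round]
Suppose that $D<(f+1)d$. Near some point of $(\RR^d)^{f+1}$ the answer is smooth of constant rank, so it has a nonzero null field. By symmetry, write this point as $(x,y)$, where $x$ holds $f$ records and the field moves $y$. On inputs $(x,y_1,\dots,y_{n-f})$, let the field act on each pair $(x,y_i)$ and add the results. The sum is null, keeps the $y_i$ equal, and moves their common value. Hence an $f$-exact one-round program has $D\ge(f+1)d$.
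\end{example}

With several rounds, one free direction is not enough, because the next query can remove it. The next two propositions keep a large submanifold free. For a vector-valued map $F$, write $F^\Sigma(y_1,\dots,y_N)=\sum_iF(y_i)$.

\begin{proposition}[Local additivity]\label{prop:additive}
Let $s$ be a query of dimension $D$, let $Y\subseteq\RR^d$ be a submanifold, and let $r\ge1$. There are a tuple $c\in Y^{2r}$, a submanifold $Y'\subseteq Y$ of codimension at most $D/r$, and a smooth map $G:Y'\to\RR^D$ with the following property. For every $N$, the answer $s(c,y)$ is constant along each smooth path $y(t)\in(Y')^N$ along which $G^\Sigma$ is constant.
\end{proposition}

\begin{proposition}[Compensation]\label{prop:compensation}
Let $F:Y\to\RR^w$ be smooth and let $r\ge1$. There are submanifolds $Y'\subseteq Y$ and $\Gamma\subseteq Y^r$ and a linear subspace $W\subseteq\RR^w$ such that $F(Y')$ lies in a translate of $W$, the map $F^\Sigma$ is a submersion from $\Gamma$ into a translate of $W$, and
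\[
\dim W+r\codim_YY'\le w.
\]
\end{proposition}

Thus $r$ records moving in $\Gamma$ can cancel small motions of any number of records in $Y'$. Proposition~\ref{prop:compensation} is a real, local form of the description of contact loci by Chiantini and Ciliberto~\cite[Proposition~3.9]{chiantini}.

\section{The round--dimension trade-off}\label{sec:tradeoff}

We give two hiding theorems and then a program that matches them. The proofs are in Appendix~\ref{app:tradeoff}.

\subsection{Programs with few rounds}

\begin{theorem}[Hiding in few rounds]\label{thm:few}
Let $r\ge1$ be an integer. A regular $T$-round program on $n>3rT$ records with $2\Delta<rd$ hides a submanifold of positive dimension behind $3rT$ records.
\end{theorem}

In each round, $2r$ outliers make the new query additive and $r$ further outliers compensate for all queries so far. The old queries take part again in every round, but their cost is paid only once. By Proposition~\ref{prop:compensation}, each dimension given up in the compensation step removes $r$ of the sums for good.

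\subsection{Programs with any number of rounds}

Theorem~\ref{thm:few} spends fresh outliers in every round and becomes weak when $T$ exceeds $d$. A different construction reuses them.

\begin{theorem}[Hiding in any number of rounds]\label{thm:many}
A regular program on $n>2\Delta$ scalar records hides an open interval behind at most $2\Delta$ records.
\end{theorem}

The difficulty is that the program learns about the reused outliers and can place its singularities where they lie. In round $t$, the proof spends $D_t$ outliers on compensation and at most $D_t$ more on restoring the freedom of the compensating records.

\subsection{Typed realization}

As in the conservative extensions of~\cite{mailis}, a decoder may be any added shared-only primitive. The one used here is semialgebraic.

\begin{theorem}[Typed realization]\label{thm:upper}
Let $n>2f$ and let $b,g\ge1$ be integers. There is an $f$-exact iterative typed program with regular primitives that uses $\lceil d/b\rceil+\lfloor f/g\rfloor$ rounds and merges $2gb+1$ sums in each.
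\end{theorem}

The program recovers $y$ in blocks of $b$ coordinates. Each round either completes a block or is charged to $g$ outliers, which are excluded from all later blocks.

\begin{theorem}[Round--dimension trade-off]\label{thm:main}
Let $f,d,T\ge1$, let $n>2f$, and put $\tau=\min\{T,f,d\}$. Every $f$-exact regular program with at most $T$ rounds satisfies
\[
\Delta\ \ge\ \max\Bigl\{\frac{fd}{9T},\ \frac{f+1}2,\ d\Bigr\}\ \ge\ \frac{fd}{9\tau}.
\]
Some $f$-exact typed program with regular primitives and at most $T$ rounds merges only sums and has $\Delta\le36fd/\tau$.
\end{theorem}

\section{Order statistics and robust aggregation}\label{sec:robust}

We now apply the trade-off to familiar estimators. The proofs are in Appendix~\ref{app:robust}.

\subsection{Medians and breakdown points}

\begin{corollary}[Approximate medians]\label{cor:median}
Let $d=1$ and $n>2f$. If the output of a regular program always lies between the $(f+1)$-th smallest and the $(f+1)$-th largest record, then $\Delta\ge(f+1)/2$. For odd $n$, the least total dimension of the median, over all numbers of rounds, lies between $(n+1)/4$ and $n$.
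\end{corollary}

In particular, no fixed typed program with regular primitives and merges returns a point between the quartiles for all sample counts.

\begin{corollary}[Breakdown]\label{cor:breakdown}
Let a regular program on $n>2\Delta$ scalar records compute $\mu:\RR^n\to\RR$, where $\mu(\alpha z+\beta\mathbf 1)=\alpha\mu(z)+\beta$ for all $\alpha>0$ and $\beta\in\RR$. In every sample, replacing at most $2\Delta$ records makes $|\mu|$ arbitrarily large. The finite-sample breakdown point~\cite{donoho} is therefore at most $2\Delta/n$.
\end{corollary}

\subsection{Model-size messages}

In federated learning a record is often a model update in $\RR^d$, and a round carries $O(d)$ coordinates. Allouah et al.~\cite{allouah} call a rule $\mu$ \emph{$(f,\kappa)$-robust} if, for every input $z$ and every set $I$ of $n-f$ indices,
\[
\|\mu(z)-\bar z_I\|^2\le\frac{\kappa}{n-f}\sum_{i\in I}\|z_i-\bar z_I\|^2,
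\]
where $\bar z_I$ is the mean over $I$. Such a rule is $f$-exact for every finite $\kappa$.

\begin{corollary}[Round complexity]\label{cor:rounds}
Let $f\ge1$ and $n>2f$. An $f$-exact regular program with all $D_t\le Cd$ needs at least $\max\{\sqrt{f/(9C)},\,f/(2Cd)\}$ rounds. This applies to every $(f,\kappa)$-robust rule, even if $\kappa$ depends on $n$ and $d$. For fixed $C\ge3$, the optimal number of rounds for exact fit is $\Theta(\sqrt f+f/d)$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

Each of four changes to the model removes the lower bound. Without associativity, the Boyer--Moore summary has dimension $d+1$. Without regularity, one coordinate suffices: if $\phi$ maps $\RR^d$ injectively into a set of reals that is linearly independent over $\mathbb Q$, then $\sum_i\phi(z_i)$ determines all records. With private randomness and $n\ge3f$, the majority of $O(\log(1/\delta))$ sampled records is correct with probability $1-\delta$. On integer records, the smooth encoder $z\mapsto(n+1)^z$ stores the whole histogram in one coordinate.

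Two gaps remain. The constants are not sharp, and we do not know the best constant even for $d=1$. Also, the program of Theorem~\ref{thm:upper} guarantees exact fit only. For $d>1$, an $(f,\kappa)$-robust rule obeys our lower bound but may need more.

\appendix

\section{Related work}\label{app:related}

\subsection{Dimension bounds for pooled representations}

A one-round program that merges by addition is a Deep Sets representation~\cite{zaheer}. One-coordinate encodings like those of Section~\ref{sec:discussion} are known from that literature~\cite{zaheer,wagstaff19}. For continuous encoders, Wagstaff et al.~\cite{wagstaff19,wagstaff22} show that universality on $n$ scalars needs dimension $n$. Syed, Nambiar and Siegel~\cite{syed} prove the bound $d(n-1)$ for $n$ points of $\RR^d$. These results have one round and one merge, and they choose the target function to be hard. Ours allows adaptive rounds and every regular merge, and it applies to every function with the exact fit property. The hypotheses on encoders are incomparable, since neither of continuity and regularity implies the other. Rank arguments for smooth real-valued messages go back to Abelson~\cite{abelson}.

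\subsection{Mergeable summaries and selection}

Gray et al.~\cite{gray} list the median among the holistic aggregates. Mergeable summaries~\cite{agarwal} and the model of Feldman et al.~\cite{feldman} require a correct answer on every merge tree, but let the state depend on the tree. When the state may depend on an order or a tree, selection is cheap even deterministically. A stream can be summarized to rank error $\varepsilon n$ with $\Theta(\varepsilon^{-1}\log(\varepsilon n))$ items in the comparison model~\cite{cormode}. The exact median needs only polylogarithmically many passes and stored items~\cite{munro}, and can be found quickly on a network~\cite{kuhn}. Corollary~\ref{cor:median} separates regular monoid merges exponentially from these models. Proposition~\ref{prop:additive} is similar in spirit to the reduction of turnstile algorithms to linear sketches~\cite{li}, which relies on deletions.

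\subsection{Robust aggregation}

Pillutla, Kakade and Harchaoui~\cite{pillutla} approximate the geometric median by a sequence of weighted averages, so that secure aggregation can be used in each round. Their smoothed Weiszfeld iteration is a regular program with $D_t=d+1$. Its accuracy guarantee depends on the scale of the data. Corollary~\ref{cor:rounds} shows that no choice of regular weights makes $o(\sqrt f)$ such rounds robust in the scale-free sense of~\cite{allouah}.

\section{Proofs of the foundational propositions}\label{app:foundations}

We repeatedly use the following consequence of the constant rank theorem. A smooth map into $\RR^D$ has constant rank on some nonempty open set, and there it is locally a projection onto a submanifold of $\RR^D$. Its local fibers have codimension at most $D$. To \emph{shrink} a manifold is to pass to a neighborhood of a chosen point.

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
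For compositions and tuples, apply the definition successively on nested open sets. For the second claim, every submanifold is a countable union of compact sets. Given $\iota:Z\to\RR^p$, the preimages of all these compact sets form a countable closed cover of $Z$. By Baire's theorem, one contains a nonempty open set. There $\iota$ is a smooth map into a submanifold on which $g$ is smooth.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:null}]
The orbit theorem~\cite{sussmann} concerns any family of smooth vector fields on open sets that cover $\Omega$. The orbit of a point is the set reached from it by following finitely many integral curves, forward or backward. The theorem states that each orbit is an injectively immersed manifold to which all fields of the family are tangent. Apply it to the family of all null fields, which includes the zero field. Then $H$ is constant on each orbit.

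The fields in (a) are tangent to every orbit, and so is the time-dependent field $\sum_kc_k(t)\xi_k$ in (b). Their differential equations can therefore be solved locally inside the orbit of the initial point. By uniqueness of solutions in $\Omega$, the map $H$ is locally constant along each solution, and hence constant.

For (c), choose local coordinates $(p,q)$ on $\widetilde\Omega$ with $\pi(p,q)=p$ and $\sigma(p)=(p,0)$, and write $\xi=(\xi',\xi'')$. The field $(0,\xi'')$ is null for $H\circ\pi$. By (a), so is $(\xi',0)$. Its integral curves in $\{q=0\}$ are those of $\xi'(\cdot,0)$, which is the field in the statement.
\end{proof}

\begin{lemma}[A large coordinate projection]\label{lem:slice}
Let $\Gamma\subseteq Y^r$ be a submanifold of codimension at most $k$, and let $u\in\Gamma$. For some $i$, there is a submanifold of $\Gamma$ through $u$ that the projection $\pr_i$ maps diffeomorphically onto a submanifold of $Y$ of codimension at most $k/r$.
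\end{lemma}

\begin{proof}
Since $T_u\Gamma\subseteq\bigoplus_i\pr_i(T_u\Gamma)$, some $\pr_i(T_u\Gamma)$ has codimension at most $k/r$. Take a small submanifold of $\Gamma$ through $u$ whose tangent space at $u$ projects isomorphically onto it.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:additive}]
By regularity, some $u^0\in Y^r$ has a neighborhood $U\cong S\times Q$ on which $s$ is the projection onto a submanifold $S\subseteq\RR^D$. Put $m=s(u^0)$. Apply Lemma~\ref{lem:slice} to the fiber $\{m\}\times Q$. Since $s$ is symmetric, we may take $i=1$. Write points of $U$ as $(y,x)$ with $y\in Y$ and $x\in Y^{r-1}$, and write $u^0=(y^0,x^0)$. We obtain a submanifold $Y'\ni y^0$ of codimension at most $D/r$ and a smooth map $y\mapsto x(y)$ with
\[
s(y,x(y))=m\qquad(y\in Y').
\]
After shrinking, choose coordinates on $Q$ in which the graph of this map is a coordinate slice. Let $\xi_1,\dots,\xi_e$ be the coordinate fields along the slice. They are defined on $U$ and satisfy $ds(\xi_k)=0$. Write $\xi_k=(\eta_k,\lambda_k)$ for their $y$- and $x$-components. Evaluated on the graph, the $\eta_k$ form a frame of $Y'$.

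Define an $\RR^D$-valued one-form on $U$ by $\alpha(\eta,\lambda)=ds(\eta,0)$. Let $\omega$ be its pullback to $Y'$ along $y\mapsto(y,x(y))$. It takes values in $T_mS$. The map $G$ will be a primitive of $\omega$ modulo directions that the merge does not detect.

\emph{Step 1: trading the motion of a record for a motion of the state.}
We claim that the map $(m',y)\mapsto m'\oplus\phi(y)$ on $S\times Y$ has null fields $\nu_k$ near $(m,y^0)$ with
\begin{equation}\label{eq:trade}
\nu_k(m,y)=\bigl(-\omega(\eta_k),\eta_k\bigr)\qquad(y\in Y').
\end{equation}
The pullback of this map under the submersion $\pi=s\times\mathrm{id}:U\times Y\to S\times Y$ is
\[
((z,x),y)\longmapsto s(z,x)\oplus\phi(y)=\phi(z)\oplus s(y,x).
\]
Hence the field that fixes $z$ and moves $(y,x)$ by $\xi_k$ is null. At $((y,x(y)),y)$ its image under $d\pi$ is $(ds(0,\lambda_k),\eta_k)=(-\omega(\eta_k),\eta_k)$. Let $q(y)$ be the $Q$-coordinate of $(y,x(y))$, extended smoothly to a neighborhood of $y^0$ in $Y$. Proposition~\ref{prop:null}(c), with the section $(m',y)\mapsto((m',q(y)),y)$, gives $\nu_k$. Shrink $Y'$ to a ball on which \eqref{eq:trade} holds.

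\emph{Step 2: the form is closed modulo undetected directions.}
Let $K$ be the set of $v\in T_mS$ such that $(v,v)$ is the value at $(m,m)$ of a null field for $\oplus$ on $S\times S$. It is a linear subspace by Proposition~\ref{prop:null}(a). If a null field has value $(v_1,v_2)$ at $(m,m)$, then commutativity gives one with value $(v_2,v_1)$, so $v_1+v_2\in K$. We claim that $d\omega$ takes values in $K$.

Fix $u=(y,x(y))$. Let $\xi=(\eta,\lambda)$ and $\xi'=(\eta',\lambda')$ be two of the fields $\xi_k$. On $U\times U$ we have
\[
s(y_1,x_1)\oplus s(y_2,x_2)=s(y_1,x_2)\oplus s(y_2,x_1).
\]
So this map has the following two null fields near $(u,u)$. The field $A$ moves $(y_1,x_1)$ by $\xi$, and the field $B$ moves $(y_1,x_2)$ by $\xi'$. Their bracket is null. By Proposition~\ref{prop:null}(c), the image $(v_1,v_2)$ of $[A,B](u,u)$ under $d(s\times s)$ satisfies $v_1+v_2\in K$.

We compute this vector in local coordinates for $y$ and $x$, using the same coordinates in both factors. The two fields share only the variable $y_1$. Thus $[A,B](u,u)$ is the vector $(\partial_y\xi')\eta$ placed in the variables $(y_1,x_2)$, minus the vector $(\partial_y\xi)\eta'$ placed in $(y_1,x_1)$. Both copies of $s$ are differentiated at $u$, so
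\[
v_1+v_2=ds\bigl((\partial_y\xi')\eta\bigr)-ds\bigl((\partial_y\xi)\eta'\bigr).
\]
Let $s''$ be the Hessian of $s$ at $u$. Differentiate $ds(\xi')=0$ in the direction $(\eta,0)$, and $ds(\xi)=0$ in the direction $(\eta',0)$. This gives
\[
v_1+v_2=s''\bigl(\xi,(\eta',0)\bigr)-s''\bigl(\xi',(\eta,0)\bigr)=d\alpha(\xi,\xi')=d\omega(\eta,\eta'),
\]
which proves the claim. Let $P$ be a linear projection of $\RR^D$ with kernel $K$. The form $P\omega$ is closed on the ball $Y'$, so $P\omega=dG$ for a smooth map $G:Y'\to\RR^D$.

\emph{Step 3: paths with constant sum.}
On $S\times S\times Y^N$ consider $H(m_1,m_2,y)=m_1\oplus m_2\oplus s(y)$. Let $\nu_k^{j,i}$ be the field $\nu_k$ acting on $(m_j,y_i)$. These fields are null for $H$, as are the null fields of $\oplus$ acting on $(m_1,m_2)$.

Let $y(t)\in(Y')^N$ be a smooth path on which $G^\Sigma$ is constant. Write $\dot y_i=\sum_kc_{ik}(t)\eta_k$ and $v(t)=\sum_i\omega(\dot y_i)$. Then $Pv(t)=0$, so $v(t)\in K$. By \eqref{eq:trade}, the path $(m,m,y(t))$ has velocity
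\[
(0,0,\dot y)=\tfrac12\sum_{i,k}c_{ik}(t)\bigl(\nu_k^{1,i}+\nu_k^{2,i}\bigr)+\tfrac12\bigl(v(t),v(t),0\bigr).
\]
Expanding $v(t)$ in a basis of $K$ writes the last term as a smooth combination of finitely many null fields. By Proposition~\ref{prop:null}(b), $H(m,m,y(t))$ is constant. It equals $s(c,y(t))$ for $c=(u^0,u^0)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compensation}]
Choose an open box $B=B_1\times\dots\times B_r\subseteq Y^r$ on which $F^\Sigma$ is a submersion onto a submanifold $Z\subseteq\RR^w$, of dimension $\rho$. After passing to a smaller box, the Gauss map $z\mapsto T_zZ$ has constant rank $k$ on $Z$.

We recall the classical proof that its fibers are locally affine. Write $Z$ locally as the graph of a map $\psi$ on an open subset of $\RR^\rho$. The Gauss map is then $d\psi$. Its fibers are tangent to the smooth distribution $\mathcal N=\{v:\psi''(v,\cdot)=0\}$. Let $v,v'$ be fields in $\mathcal N$ and let $e$ be a constant vector. Differentiating $\psi''(v,v')=0$ along $e$ gives $\psi'''(v,v',e)=0$. Differentiating $\psi''(v',e)=0$ along $v$ then gives $\psi''(\partial_vv',e)=0$, so $\partial_vv'\in\mathcal N$. The fibers of $d\psi$ are therefore totally geodesic, that is, locally affine. As $d\psi$ is constant on them, their graphs are locally affine too.

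Fix $x^0\in B$ and put $z^0=F^\Sigma(x^0)$ and $V=T_{z^0}Z$. After shrinking $B$, the fiber $\Pi=\{z\in Z:T_zZ=V\}$ is an open subset of $z^0+W$, for a linear subspace $W$ of dimension $\rho-k$. Let
\[
\Gamma=\{x\in B:F^\Sigma(x)\in\Pi\}=\Bigl\{x\in B:\sum_idF(T_{x_i}Y)=V\Bigr\}.
\]
This is a submanifold of codimension $k$, and $F^\Sigma:\Gamma\to z^0+W$ is a submersion. Lemma~\ref{lem:slice} gives an index $i$ and a submanifold $Y'\subseteq\pr_i\Gamma$ of codimension at most $k/r$. Hence $\dim W+r\codim_YY'\le\rho\le w$.

Finally, let $y\in Y'$, so that $dF(T_yY)\subseteq V$. Replace the $i$-th entry of $x^0$ by $y$ to obtain $x'\in B$. The image of $dF^\Sigma$ at $x'$ lies in $V$ and has dimension $\rho$, so $x'\in\Gamma$. Therefore $F(y)-F(x_i^0)=F^\Sigma(x')-z^0\in W$.
\end{proof}

\section{Proofs for the trade-off}\label{app:tradeoff}

Both hiding proofs fix answers $a_1,a_2,\dots$ one at a time. Once $a_1,\dots,a_t$ are fixed, the queries $s_1,\dots,s_{t+1}$ are determined. Write $h_t=(s_1,\dots,s_t)$, $\mathbf a_t=(a_1,\dots,a_t)$ and $\Delta_t=D_1+\dots+D_t$. The map $h_t$ is symmetric and obeys the substitution rule. By induction on the round, any input $z$ with $h_T(z)=\mathbf a_T$ has transcript $\mathbf a_T$.

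\begin{proof}[Proof of Theorem~\ref{thm:few}]
For $t=0,\dots,T$ we construct $\mathbf a_t$, a tuple $c_t$ of $2rt$ records, a submanifold $Y_t\subseteq\RR^d$, and a smooth map $F_t:Y_t\to\RR^{w_t}$ with the following properties.
\begin{enumerate}
\item[(i)] For every $N$, the value $h_t(c_t,y)$ is constant along smooth paths in $Y_t^N$ on which $F_t^\Sigma$ is constant.
\item[(ii)] For every $y\in Y_t^{n-3rt}$, some tuple $p$ of $rt$ records satisfies $h_t(c_t,p,y)=\mathbf a_t$.
\item[(iii)] $w_t+r(d-\dim Y_t)\le2\Delta_t$.
\end{enumerate}
For $t=0$, take $Y_0=\RR^d$ and $w_0=0$.

Suppose that stage $t<T$ is complete, and put $D=D_{t+1}$. Proposition~\ref{prop:additive}, applied to $s_{t+1}$ and $Y_t$, gives $c\in Y_t^{2r}$, $Y'\subseteq Y_t$ and $G$. Put $c_{t+1}=(c_t,c)$ and $F=(F_t,G):Y'\to\RR^{w_t+D}$. By (i) and substitution,
\begin{equation}\label{eq:paths}
h_{t+1}(c_{t+1},\cdot)\text{ is constant along smooth paths of tuples in $Y'$ on which $F^\Sigma$ is constant.}
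\end{equation}
Proposition~\ref{prop:compensation}, applied to $F$, gives $Y''\subseteq Y'$, $\Gamma\subseteq(Y')^r$ and $W$. Choose $x^0\in\Gamma$ and $y^0\in Y''$, and put $N=n-3r(t+1)$. The tuple $(c,x^0,(y^0)^{[N]})$ lies in $Y_t^{n-3rt}$, so (ii) provides a completion $p$. Define
\[
a_{t+1}=s_{t+1}\bigl(c_{t+1},p,x^0,(y^0)^{[N]}\bigr).
\]

Let $\sigma$ be a smooth local section through $x^0$ of the submersion $F^\Sigma:\Gamma\to F^\Sigma(x^0)+W$. Differences of values of $F$ on $Y''$ lie in $W$. Hence, for a small enough coordinate ball $Y_{t+1}$ around $y^0$ in $Y''$, the point
\[
x(y)=\sigma\Bigl(F^\Sigma(x^0)-\sum_{i=1}^N\bigl(F(y_i)-F(y^0)\bigr)\Bigr)
\]
is defined for all $y\in Y_{t+1}^N$. The total $F^\Sigma(x(y),y)$ does not depend on $y$. Join $(y^0)^{[N]}$ to $y$ by a smooth path in $Y_{t+1}^N$ and apply \eqref{eq:paths}. This gives $h_{t+1}(c_{t+1},p,x(y),y)=\mathbf a_{t+1}$, which is (ii).

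Let $F_{t+1}$ be the restriction of $F-F(y^0)$ to $Y_{t+1}$, regarded as a map into $W\cong\RR^{w_{t+1}}$. Then (i) follows from \eqref{eq:paths}. For (iii), we have $r\codim_{Y_t}Y'\le D$ and $w_{t+1}+r\codim_{Y'}Y''\le w_t+D$, so the left side of (iii) grows by at most $2D$.

At $t=T$, property (iii) and $2\Delta<rd$ give $\dim Y_T>0$. By (ii), the program hides $Y_T$ behind $3rT$ records.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
At stage $t$ we maintain $\mathbf a_t$, integers $0\le\ell,b\le\Delta_t$, a submanifold $X\subseteq\RR^\ell$, an open interval $J$, and a point $y_*\in J$. With $N=n-\ell-b$, they have the following properties.
\begin{enumerate}
\item[(i)] The map $h_t(x,y)$ has a null field on all of $X\times J$ of the form $(\lambda(x,y),1)$.
\item[(ii)] There is a smooth map $p:X\to\RR^b$ with $h_t(p(x),x,y_*^{[N]})=\mathbf a_t$ for all $x\in X$.
\end{enumerate}
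For $t=0$, take $\ell=b=0$ and $J=\RR$.

These properties have the following consequence. Given $(x,y_1,\dots,y_N)$ with every $y_i$ close to $y_*$, use the flow of (i) to move each $y_i$ to $y_*$ in turn. This preserves $h_t$ and carries $x$ to a point $x'$ that depends smoothly on $(x,y)$. Put $\tilde p(x,y)=p(x')$. Then, for a nonempty open set $X_0\subseteq X$ and an open interval $J_0\subseteq J$, the map $\tilde p$ is smooth and
\begin{equation}\label{eq:free}
h_t(\tilde p(x,y),x,y)=\mathbf a_t\qquad(x\in X_0,\ y\in J_0^N).
\end{equation}
At $t=T$ this proves the theorem. It remains to pass from $t$ to $t+1$. Put $s=s_{t+1}$ and $D=D_{t+1}$. Since $n>2\Delta$, we have $N>2D$.

\emph{Step 1: compensating for the new query.}
On $X_0\times J_0^{D+1}$, let $\xi_i$ be the field of (i) acting on $(x,y_i)$, for $1\le i\le D+1$. Each $\xi_i$ is null for $h_t(x,y_1,\dots,y_{D+1})$. On some nonempty open subset, $s(x,y_1,\dots,y_{D+1})$ is smooth and the $D\times(D+1)$ matrix with columns $ds(\xi_i)$ has constant rank. Locally this matrix has a smooth nonzero kernel vector $(\alpha_i)$. After permuting the $y_i$, shrinking and rescaling, we may assume $\alpha_{D+1}=1$.

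The field $\xi=\sum_i\alpha_i\xi_i$ is null for $s$ by construction, and for $h_t$ by Proposition~\ref{prop:null}(a). Restrict it to a product $X'\times J'$, where $X'$ is open in $X_0\times J_0^D$ and $J'\subseteq J_0$ is an open interval. There it is a null field for $h_{t+1}$ with last component $1$.

\emph{Step 2: fixing the answer.}
Choose a new $y_*\in J'$. By \eqref{eq:free}, there is a smooth map $p_0:X'\to\RR^b$ with $h_t(p_0(x),x,y_*^{[N-D]})=\mathbf a_t$ for $x\in X'$. The map $x\mapsto s(p_0(x),x,y_*^{[N-D]})$ is smooth of constant rank on a nonempty open subset of $X'$. Let $a_{t+1}$ be one of its values there, and let $Z_0$ be the corresponding fiber. It has codimension at most $D$ in $X'$. However, $\xi$ need not be tangent to $Z_0\times J'$.

\emph{Step 3: restoring tangency.}
Starting with $j=0$, suppose that $Z_j\subseteq X'$ is a submanifold of codimension at most $D-j$ and that $p_j:Z_j\to\RR^{b+j}$ is smooth, with
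\[
h_{t+1}\bigl(p_j(x),x,y_*^{[N-D-j]}\bigr)=\mathbf a_{t+1}\qquad(x\in Z_j).
\]
Fix $z\in Z_j$. For $(x,y)$ near $(z,y_*)$ in $Z_j\times J'$, let $(\Psi(x,y),y)$ be the point reached from $(x,y_*)$ along $\xi$. Then $h_{t+1}(\Psi(x,y),y)=h_{t+1}(x,y_*)$, and substitution gives
\begin{equation}\label{eq:stir}
h_{t+1}\bigl(p_j(x),y,\Psi(x,y),y_*^{[N-D-j-1]}\bigr)=\mathbf a_{t+1}.
\end{equation}
Each $\Psi(\cdot,y)$ is an immersion, so the rank of $\Psi$ is $\dim Z_j$ or $\dim Z_j+1$ at every point.

Suppose that the larger rank occurs. Then $\Psi$ maps some open set diffeomorphically onto a submanifold $Z_{j+1}\subseteq X'$ of dimension $\dim Z_j+1$. Put $p_{j+1}(\Psi(x,y))=(p_j(x),y)$. By \eqref{eq:stir}, we may repeat Step 3 with $j+1$. The codimension drops each time, so this case occurs at most $D$ times.

Otherwise $\Psi$ has constant rank $\dim Z_j$. The image of a small neighborhood of $(z,y_*)$ is then a submanifold of that dimension. It contains a neighborhood of $z$ in $Z_j$, so it agrees with $Z_j$ near $z$. Thus $(x,y)\mapsto(\Psi(x,y),y)$ is a local diffeomorphism of $Z_j\times J'$ at $(z,y_*)$. It carries $\partial_y$ to $\xi$, so $\xi$ is tangent to $Z_j\times J'$ near that point. Take for the new $X\times J$ a small product neighborhood of $(z,y_*)$ in $Z_j\times J'$. Properties (i) and (ii) hold at stage $t+1$, with $\ell+D$ and $b+j$ in place of $\ell$ and $b$.
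\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use Prony's classical method. Let $m_k$ be the $k$-th power sum of a finite multiset of reals. On the coefficient vector of a polynomial $P$ of degree at most $q$, the Hankel matrix $(m_{i+j})_{0\le i,j\le q}$ has quadratic form $\sum_zP(z)^2$. So the matrix is singular exactly when the multiset has at most $q$ distinct values. In that case the values are among the real roots of any nonzero kernel polynomial, and a Vandermonde system gives their multiplicities.

Split the coordinates into $\lceil d/b\rceil$ blocks of size at most $b$, and process the blocks in order. Call a record \emph{active} if it agrees with the partial output on all completed blocks. In its $j$-th round on a block, the program requests the number of active records. For each coordinate of the block, it also requests their power sums of orders $2g(j-1)+1,\dots,2gj$. These are at most $2gb+1$ sums. When the Hankel matrices with $q=gj$ are singular for all coordinates of the block, the decoder records the most frequent value of each coordinate and moves to the next block.

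Suppose that at least $n-f$ records equal $y$. By induction they all stay active. They outnumber the other records, so each recorded value is the corresponding coordinate of $y$. If $e$ active records differ from $y$ on a block, each of its coordinates takes at most $e+1$ values among active records. The block is therefore completed within $\lfloor e/g\rfloor+1$ rounds. Those $e$ records then become inactive, so the numbers $e$ add up to at most $f$. Hence $\lceil d/b\rceil+\lfloor f/g\rfloor$ rounds suffice. Unused rounds and coordinates carry counts that are ignored.

It remains to type a round. Put $w=2gb+1$. The shared state holds the stored power sums, the counters, the partial output $v\in\RR^d$, and three tensors describing the request. Every column of $M\in\{0,1\}^{d\times w}$ is the indicator of the completed coordinates. The columns of $E\in\{0,1\}^{d\times w}$ select the requested coordinates, and $k\in\RR^w$ lists the exponents. For $x:\Fed_1((d))$, the message is
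\[
\operatorname{Sum}_1\Bigl(\mathbf 1\bigl[(x-v)^2M=0\bigr]\cdot\operatorname{pow}(xE,k)\Bigr).
\]
The products with $M$ and $E$ are federated-shared matrix products. All other operations inside the sum are elementwise. Here $\operatorname{pow}(z,k)$ is $z^k$ for integers $k\ge0$, with $0^0=1$, and is $0$ otherwise. The argument of the sum is client-local of type $\Fed_1((w))$, and all primitives are regular. The decoder is shared-only. It is made total by breaking ties toward the smallest value and returning zero on states that no input produces.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider an $f$-exact regular program. We first show that $\Delta\ge d$. Put $Y_0=\RR^d$. Given $Y_{t-1}$, the map $y\mapsto s_t(y^{[n]})$ is smooth of constant rank on a nonempty open subset of $Y_{t-1}$. Let $Y_t$ be one of its fibers there and $a_t$ the corresponding value. Then $\dim Y_T\ge d-\Delta$, and all inputs $y^{[n]}$ with $y\in Y_T$ have the same transcript. So $Y_T$ is a single point and $\Delta\ge d$.

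Next restrict the records to a coordinate axis. If $2\Delta\le f$, Theorem~\ref{thm:many} contradicts exactness. Hence $\Delta\ge(f+1)/2$.

Now put $q=f/(3T)$. If $q<3$, then $\Delta\ge d\ge qd/3$. If $q\ge3$, take $r=\lfloor q\rfloor$, so that $3rT\le f$. Theorem~\ref{thm:few} forces $\Delta\ge rd/2\ge(q-1)d/2\ge qd/3$. In both cases $\Delta\ge fd/(9T)$.

For the upper bound, apply Theorem~\ref{thm:upper} with $k=\lceil\tau/2\rceil$, $b=\lceil d/k\rceil$ and $g=\lfloor f/k\rfloor+1$. The number of rounds is at most $k+(k-1)\le\tau\le T$. Since $k\le\min\{f,d\}$, we have $b\le2d/k$, $g\le2f/k$ and $2gb+1\le9fd/k^2$. Therefore $\Delta\le18fd/k\le36fd/\tau$.
\end{proof}

\section{Proofs for order statistics and robust aggregation}\label{app:robust}

\begin{proof}[Proof of Corollary~\ref{cor:median}]
If at least $n-f$ records equal $y$, both order statistics in the statement equal $y$. The program is thus $f$-exact, and Theorem~\ref{thm:many} gives $2\Delta\ge f+1$. For the median take $f=(n-1)/2$. The first $n$ power sums determine all records by Newton's identities, which gives the upper bound.
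\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:breakdown}]
By Theorem~\ref{thm:many}, the program hides an open interval $J$ behind $k\le2\Delta$ records. Let $o$ be its output on the common transcript, and choose $y\in J$ with $y\ne o$. Fix any $z_1,\dots,z_{n-k}$. For small $\varepsilon>0$, the records $y+\varepsilon z_i$ lie in $J$ and so have a completion $p_\varepsilon\in\RR^k$ with output $o$. By equivariance,
\[
\mu\bigl(z_1,\dots,z_{n-k},(p_\varepsilon-y\mathbf 1)/\varepsilon\bigr)=(o-y)/\varepsilon,
\]
which is unbounded as $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rounds}]
Theorem~\ref{thm:main} gives $CdT\ge fd/(9T)$ and $CdT\ge f/2$, which are the two lower bounds. For the upper bound, apply Theorem~\ref{thm:upper} with $g=\min\{\lceil\sqrt f\rceil,d\}$ and $b=\lfloor d/g\rfloor\ge d/(2g)$. Each round has dimension $2gb+1\le3d$, and the number of rounds is at most $2g+f/g=O(\sqrt f+f/d)$.
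\end{proof}

\end{document}
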